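# Dimension-free learning bounds via sample width for orthogonally invariant classes of subquadratic VC-dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anthony and Ratsaby [4] bounded the error of an arbitrary binary classifier on a finite metric space in terms of its sample width and the covering numbers of the space. In Euclidean space such bounds grow exponentially with the dimension, whereas Vapnik's margin bound for hyperplanes does not involve the dimension. We show that a bound of Vapnik's form follows from symmetry and VC-dimension alone.

Let $H$ be a class of Borel classifiers on a real Hilbert space that is closed under orthogonal maps. Suppose that, for a single $n\ge 6$, its VC-dimension $V$ on $n$-dimensional subspaces is less than $n(n-2)/8$. Then, for $\gamma\le1$, $H$ shatters only $O(V+(V/n)^2/\gamma^2)$ points of the unit ball with width $\gamma$, whatever the dimension of the space. The reason is a rigidity theorem: on each subspace of finite dimension at least $n$, every member of $H$ agrees almost everywhere with a function of the norm and of at most $6V/(5n)$ linear functionals. The quadratic threshold is optimal up to a constant factor, and the bound is optimal in the worst case up to logarithmic factors. For these classes we also obtain dimension-free generalization error bounds and a dimension-free mistake bound for a kernel perceptron.

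## 1 Introduction

### 1.1 Overview

In [4], Anthony and Ratsaby developed a margin theory for classifiers that need not arise by thresholding real-valued functions. The margin is replaced by the *width*, the distance from a point to the set of points classified differently. Their bounds apply to all classifiers and depend on covering numbers of the domain. Some such dependence is unavoidable when the classifiers are unrestricted (see [6]). For hyperplanes, however, a margin $\gamma$ in the unit ball reduces the capacity to $O(1/\gamma^2)$ in every dimension [21]. This paper asks for which other classes width has the same effect.

Dimension-free bounds are known for classifiers of various prescribed forms. These include balls [5, 15], intersections of half-spaces [5, 12, 16], and functions of a few linear projections with bounded Gaussian surface area [10]. In another direction, the law of robustness of Bubeck and Sellke [8], extended in [20, 22], shows that robustness can divide the effective number of parameters by the dimension. It requires the data distribution to satisfy an isoperimetric condition.

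We prescribe neither the form of the classifiers nor the distribution on the unit ball. We assume that the classifiers are Borel and that the class $H$ is closed under orthogonal maps, so that it has no preferred coordinate system. Let $V(j)$ be its VC-dimension on $j$-dimensional subspaces. Our main result, Theorem 5.5, says that if $V(n)<n(n-2)/8$ for just one $n\ge6$, then for $\gamma\le 1$ the class shatters at most

$$70\,V(k+1)+7200\,k^2/\gamma^2,\qquad k=\lfloor 6V(n)/(5n)\rfloor,$$

points of the unit ball with width $\gamma$. Thus, in an infinite-dimensional space, an invariant class either has at least quadratic VC-dimension growth, as the quadrics do, or obeys a bound $O(1/\gamma^2)$, as the hyperplanes do.

The argument passes through a parameter that we call the *index* of a classifier: the number of linear functionals on which it depends in addition to the norm. Sections 3 and 4 give learning bounds in terms of the index, by adapting random projection [5] and PAC-Bayesian [17] arguments. The principal new step is in Section 5, where we show that small VC-dimension forces small index. The low-dimensional structure that earlier work assumes is therefore automatic for these classes. Section 6 gives an algorithmic consequence.

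### 1.2 Invariant classes and the width of a classifier

Let $\mathcal X$ be a real Hilbert space, of finite or infinite dimension, with norm $|\cdot|$ and closed unit ball $\mathbb B$. We write $B(x,r)$ for an open ball. Subspaces are linear, and "almost everywhere" (a.e.) refers to Lebesgue measure on the finite-dimensional space in question.

A *classifier* is a map $h:\mathcal X\to\{-1,1\}$ that is Borel on every finite-dimensional subspace. Following [4], its width and signed width at $x$ are

$$w_h(x)=\inf\{|x-z|:z\in\mathcal X,\ h(z)\ne h(x)\},\qquad f_h(x)=h(x)\,w_h(x).$$

For $\gamma>0$, the inequality $yf_h(x)\ge\gamma$ says that $h=y$ throughout $B(x,\gamma)$. A classifier has *sample width* at least $\gamma$ on $((x_i,y_i))_{i=1}^m$ if $y_if_h(x_i)\ge\gamma$ for all $i$. Note that width is measured in the whole space, even when the data lie in a finite subset.

A class $H$ of classifiers is *invariant* if $h\circ R\in H$ for every $h\in H$ and every orthogonal map $R$ of $\mathcal X$. Examples are half-spaces, balls, nearest-prototype rules, and networks whose first layer is fully connected with unrestricted weights.

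## 2 Measuring capacity and accuracy

### 2.1 The probabilistic model and the width dimension

A sample consists of $m$ independent examples from an unknown probability measure $P$ on $\mathbb B\times\{-1,1\}$, and $\hat P_m$ denotes its empirical measure. The error of $h$ is $P(h(X)\neq Y)$.

Points $x_1,\dots,x_m$ are *shattered with width $\gamma$* by $H$ if, for each $y\in\{-1,1\}^m$, some $h\in H$ has sample width at least $\gamma$ on $((x_i,y_i))_i$. The *width dimension* $\dim_\gamma(H)$ is the supremum of the sizes of such subsets of $\mathbb B$.

This is the VC-dimension of a partial concept class in the sense of [2], and so it determines the sample complexity of learning with width $\gamma$. Suppose that some $h\in H$ has $Yf_h(X)\ge\gamma$ almost surely. By [1], there is a learner, whose output need not lie in $H$, that achieves error at most $\epsilon$ with probability $1-\delta$ from

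$$O\!\left(\frac{\dim_\gamma(H)+\ln(1/\delta)}{\epsilon}\right)\tag{1}$$

examples. The dependence on $\dim_\gamma(H)$ is optimal [2].

### 2.2 VC-dimension and packing numbers

If $H$ is invariant, its restrictions to all $j$-dimensional subspaces have the same VC-dimension, which we denote by $V(j)$. This is nondecreasing in $j$.

We use two facts about a class of VC-dimension at most $v$.

- By Sauer's lemma (see [3]), it labels $m$ points in at most $\sum_{i\le v}\binom mi$ ways. This sum is at most $16^v(1+1/16)^m\le16^ve^{m/16}$, and it is at most $(em/v)^v$ when $m\ge v\ge1$.
- By Haussler's packing theorem [13], for any probability measure and any $\epsilon\in(0,1]$, a subfamily whose members pairwise disagree with probability at least $\epsilon$ has at most $e(v+1)(2e/\epsilon)^v$ members.

### 2.3 A bound for randomized predictors

We shall need the following standard PAC-Bayesian inequality (see [9]). Consider a measurably parametrized family of predictors. For a distribution $Q$ on the parameters, let $L(Q)$ and $\hat L(Q)$ be the $Q$-averages of the error and the sample error. Relative entropy is denoted by KL.

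**Lemma 2.1** *Fix a distribution $\nu$ on the parameters. With probability at least $1-\delta$, every $Q$ satisfies*

$$L(Q)\le2\hat L(Q)+\frac2m\Big(\mathrm{KL}(Q\|\nu)+\ln\frac1\delta\Big).$$

**Proof:** For a single predictor, $\mathbb E\,e^{-m\hat L}=(1-(1-e^{-1})L)^m\le e^{-mL/2}$. By Markov's inequality, $\int e^{m(L/2-\hat L)}d\nu\le1/\delta$ with probability at least $1-\delta$. Now apply $\int g\,dQ\le \mathrm{KL}(Q\|\nu)+\ln\int e^g\,d\nu$. ∎

## 3 Classifiers of small index

In this section and the next, $\mathcal X=\mathbb R^d$.

### 3.1 Idle subspaces

For a subspace $F$, let $SO(F)$ be the group of rotations that fix $F^\perp$ pointwise.

**Definition 3.1** *A subspace $F$ is* idle *for $h$ if $h\circ R=h$ a.e. for every $R\in SO(F)$. The* index *of $h$ is the least codimension of an idle subspace.*

Subspaces of idle subspaces are idle. If $F$ is idle, then the Haar average

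$$\bar h(x)=\int_{SO(F)}h(Rx)\,dR\tag{2}$$

is exactly $SO(F)$-invariant, and $\bar h=h$ a.e. by Fubini's theorem.

Suppose that $h$ has index at most $k$, where $k\le d-2$. Choose an idle subspace $F$ of codimension exactly $k$, and a $k\times d$ matrix $U$ whose rows are an orthonormal basis of $F^\perp$. We call $U$ a *frame* for $h$. Writing $x^F$ for the component of $x$ in $F$, put

$$\varphi_U(x)=(Ux,\ |x^F|)\in\mathbb R^{k+1}.$$

The level sets of $\varphi_U$ are the orbits of $SO(F)$. By (2), $h$ agrees a.e. with a function of $\varphi_U(x)$, or equivalently of $Ux$ and $|x|$. Width survives the passage to these $k+1$ coordinates.

**Lemma 3.2** *If $U$ is a frame for $h$ and $yf_h(x)\ge\gamma$, then $h=y$ a.e. on the open set $\{z:|\varphi_U(z)-\varphi_U(x)|<\gamma\}$.*

**Proof:** We have $|\varphi_U(z)-\varphi_U(x)|=\min_{R\in SO(F)}|z-Rx|$. The set is therefore the union of the balls $B(Rx,\gamma)$, on each of which $h=y$ a.e. Countably many of these balls cover it. ∎

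### 3.2 Approximating the map $\varphi_U$

For any $k\times d$ matrix $M$, define

$$\psi_M(x)=\Big(Mx,\ \sqrt{\max\{0,\,|x|^2-|Mx|^2\}}\Big),$$

so that $\psi_U=\varphi_U$. We replace $U$ by a noisy version that carries little information. Since the square root is not Lipschitz at $0$, we use less noise on $F^\perp$ than on $F$.

**Lemma 3.3** *Let $\eta,\beta\in(0,1)$. There is a distribution $\nu$ on $k\times d$ matrices with the following property. For each $U$ with orthonormal rows there is a distribution $Q_U$ such that*

$$\mathrm{KL}(Q_U\|\nu)\le \frac{2k(k+\ln(1/\beta))}{\eta^2},$$

*and, for each $x\in\mathbb B$, a matrix $M$ drawn from $Q_U$ satisfies $|\psi_M(x)-\varphi_U(x)|\le5\eta$ with probability at least $1-\beta$.*

**Proof:** The case $k=0$ is trivial, so let $k\ge1$. Let $G$ be a $k\times d$ matrix of independent standard Gaussians, put $\Pi=U^{\mathsf T}U$, and set $s^2=\eta^2/(2k+4\ln(1/\beta))$. Let $\nu$ be the law of $sG$, and let $Q_U$ be the law of

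$$M=U+sG(I-\Pi+\eta\Pi).$$

The formula for the relative entropy of Gaussians, applied to each row, gives

$$\mathrm{KL}(Q_U\|\nu)=\frac k{2s^2}+\frac{k^2}2\Big(\eta^2-1+2\ln\frac1\eta\Big)\le\frac{k(k+2\ln(1/\beta))}{\eta^2}+\frac{k^2}{\eta^2}.$$

Fix $x\in\mathbb B$ and put $b=|x-\Pi x|$. Then $Mx-Ux=s\tau\xi$, where $\xi$ is a standard Gaussian vector in $\mathbb R^k$ and

$$\tau=(b^2+\eta^2|\Pi x|^2)^{1/2}\le\min\{1,\ b+\eta\}.$$

By Gaussian concentration, $|\xi|\le\sqrt k+\sqrt{2\ln(1/\beta)}\le\eta/s$ with probability at least $1-\beta$. On this event $|Mx-Ux|\le\eta\tau\le\eta$, and the last coordinate $\hat b$ of $\psi_M(x)$ satisfies

$$|\hat b^2-b^2|\le\big||Mx|^2-|Ux|^2\big|\le3|Mx-Ux|\le3\eta b+3\eta^2 .$$

With $t=|\hat b-b|$, we also have $|\hat b^2-b^2|\ge t\max\{b,t\}\ge\frac34tb+\frac14t^2$. Hence $t\le4\eta$, and the result follows. ∎

## 4 Learning bounds involving the index

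We first bound the width dimension.

**Theorem 4.1** *Suppose that $H$ is an invariant class on $\mathbb R^d$ whose members all have index at most $k$, where $k\le d-2$. Then, for $\gamma\in(0,1]$,*

$$\dim_\gamma(H)\le70\,V(k+1)+7200\,k^2/\gamma^2 .$$

**Proof:** Let $x_1,\dots,x_m\in\mathbb B$ be shattered with width $\gamma$, where $m\geq 1$. Put $v=V(k+1)$, which we may assume finite. Since a point is shattered, $v\ge1$. For each labelling $y$, choose $h_y\in H$ realizing it with width $\gamma$, together with a frame $U_y$ and the corresponding idle subspace $F_y$. Write $\varphi_y=\varphi_{U_y}$.

*Passing to $\mathbb R^{k+1}$.* For a unit vector $u\in F_y$, the map $J_u(a,b)=U_y^{\mathsf T}a+bu$ is a linear isometry from $\mathbb R^{k+1}$ into $\mathbb R^d$. Since $\varphi_y(J_u(a,b))=(a,|b|)$, every $w\in\mathbb R^{k+1}$ satisfies

$$|\varphi_y(J_uw)-\varphi_y(x_i)|\le|w-\varphi_y(x_i)|.$$

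By polar coordinates in $F_y$, a given null set in $\mathbb R^d$ has null preimage under $J_u$ for almost every $u$. By Lemma 3.2 we can therefore fix $u$ so that $g_y=h_y\circ J_u$ satisfies

$$g_y=y_i\ \text{ a.e. on }B(\varphi_y(x_i),\gamma),\qquad i=1,\dots,m.\tag{3}$$

Any two linear isometries from $\mathbb R^{k+1}$ into $\mathbb R^d$ differ by an orthogonal map. So the finite class $\mathcal G$ of all the $g_y$ has VC-dimension at most $v$.

*Counting labellings.* Apply Lemma 3.3 with $\eta=\gamma/6$ and $\beta=1/8$. The relative entropies are then at most $K=72k(k+\ln8)/\gamma^2$. Let $\zeta$ be uniform on $B(0,\eta)\subset\mathbb R^{k+1}$ and independent of $M$. Let $A_y$ be the event that some $g\in\mathcal G$ has $g(\psi_M(x_i)+\zeta)=y_i$ for at least $3m/4$ values of $i$.

Suppose that $M$ is drawn from $Q_{U_y}$. By Markov's inequality, with probability at least $1/2$ we have $|\psi_M(x_i)-\varphi_y(x_i)|\le5\eta$ for at least $3m/4$ values of $i$. Since $\zeta$ has a density, (3) shows that $A_y$ has probability at least $1/2$.

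Now fix $M$ and $\zeta$. The class $\mathcal G$ labels the points $\psi_M(x_i)+\zeta$ in at most $16^ve^{m/16}$ ways. By Hoeffding's inequality, each labelling agrees in at least $3m/4$ places with at most a fraction $e^{-m/8}$ of all $y$. Averaging, we find a $y$ for which $A_y$ has probability at most $16^ve^{-m/16}$ when $M$ is drawn from $\nu$.

For any probability measures $Q,Q'$ and event $A$, we have $\mathrm{KL}(Q\|Q')\ge Q(A)\ln(1/Q'(A))-\ln2$. Applied to $A_y$, this gives

$$K\ge\tfrac12\big(m/16-v\ln16\big)-\ln2 .$$

Hence $m\le16v\ln16+32\ln2+32K\le70v+7200k^2/\gamma^2$. ∎

We next give a bound that holds simultaneously for all classifiers of small index. It has the form of [4, Theorem 4.1], but the covering number is that of a ball of dimension $k+1$. Let $N_\alpha$ be the least size of an $\alpha$-cover of the unit ball of $\mathbb R^{k+1}$, so that $N_\alpha\le(3/\alpha)^{k+1}$ for $\alpha\le1$.

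The index does not detect changes on null sets. We therefore let $Z_h$ be the set of points $x$ such that $h=-h(x)$ a.e. on some ball around $x$. This is a Borel null set.

**Theorem 4.2** *Let $k\le d-2$, let $\delta\in(0,1)$, and let $P$ be any probability measure on $\mathbb B\times\{-1,1\}$. With probability at least $1-\delta$, a sample of length $m$ has the following property. For every classifier $h$ on $\mathbb R^d$ of index at most $k$ and every $\gamma\in(0,1]$,*

$$P\big(h(X)\ne Y,\ X\notin Z_h\big)\le2\hat P_m(Yf_h(X)<\gamma)+\frac2m\left(N_{\gamma/16}\ln3+\frac{7200\,k(k+\ln2m)}{\gamma^2}+\ln\frac{12}{\gamma\delta}\right).$$

**Proof:** First fix $\gamma$. Let $\mathcal C$ be a smallest $\gamma/8$-cover of the unit ball of $\mathbb R^{k+1}$, and let $c(M,x)$ be the point of $\mathcal C$ nearest to $\psi_M(x)$, with ties broken in a fixed order. A matrix $M$ and a map $\sigma:\mathcal C\to\{-1,0,1\}$ define the predictor $x\mapsto\sigma(c(M,x))$. Apply Lemma 3.3 with $\eta=\gamma/30$ and $\beta=1/(2m)$. As the fixed distribution in Lemma 2.1, take the product of $\nu$ and the uniform distribution on the maps $\sigma$.

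Let $h$ have frame $U$, and put $T_c=\{z:|\varphi_U(z)-c|<\gamma/2\}$. Set $\sigma_h(c)=y$ if the open set $T_c$ is nonempty and $h=y$ a.e. on it. If there is no such $y$, set $\sigma_h(c)=0$. Let $Q$ be the law of $(M,\sigma_h)$ with $M$ drawn from $Q_U$.

For each $x\in\mathbb B$, with probability at least $1-\beta$ the point $c=c(M,x)$ satisfies

$$|c-\varphi_U(x)|\le10\eta+\gamma/8<\gamma/2 .$$

On this event, $yf_h(x)\ge\gamma$ implies $\sigma_h(c)=y$, by Lemma 3.2. In turn, $\sigma_h(c)=y$ implies that $h(x)=y$ or $x\in Z_h$, because $T_c$ is a neighbourhood of $x$. Therefore

$$\hat L(Q)\le\hat P_m(Yf_h(X)<\gamma)+\beta,\qquad P(h(X)\ne Y,\ X\notin Z_h)\le L(Q)+\beta .$$

For this fixed $\gamma$, Lemma 2.1 now gives the stated inequality with the bracket replaced by

$$N_{\gamma/8}\ln3+1800\,k(k+\ln 2m)/\gamma^2+\ln(3/\delta).$$

Apply this with $\gamma_j=2^{-j}$ and $\delta_j=\delta\gamma_j/2$ for all $j\ge0$. For a given $\gamma$, use the value $\gamma_j\in(\gamma/2,\gamma]$. ∎

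The left side is the error of $h$ whenever $X$ has a density, and also whenever $Z_h$ is empty. In general $Z_h$ cannot be ignored. Let $X$ be uniform on $d$ orthonormal vectors and let $Y=1$. The classifier that equals $-1$ exactly at the unsampled vectors has index $0$, sample width greater than $1$, and error at least $1-m/d$.

## 5 Bounding the index in terms of the VC-dimension

We now show that small index need not be assumed. A classifier in an invariant class of small VC-dimension must have a large symmetry group, and a large group of rotations must contain $SO(F)$ for a large subspace $F$. We then show that this conclusion spreads from one dimension to all higher ones.

### 5.1 Small VC-dimension forces symmetry

Let $\mathfrak{so}(n)$ be the Lie algebra of skew-symmetric $n\times n$ matrices. Write $u\wedge v=uv^{\mathsf T}-vu^{\mathsf T}$, and let $\mathfrak{so}(F)$ be the span of the matrices $u\wedge v$ with $u,v\in F$.

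For a classifier $h$ on $\mathbb R^n$ and a smooth compactly supported function $\chi$, put

$$I_\chi(R)=\int h(Rx)\chi(x)\,dx=\int h(x)\chi(R^{-1}x)\,dx .$$

The second expression shows that $I_\chi$ is smooth on $SO(n)$, however irregular $h$ may be. We have $h\circ R=h$ a.e. exactly when $I_\chi(R)=I_\chi(\mathrm{id})$ for all $\chi$. These rotations therefore form a closed subgroup, whose Lie algebra is

$$\mathfrak g(h)=\{A\in\mathfrak{so}(n):h\circ e^{tA}=h\text{ a.e., for all }t\}.$$

A subspace $F$ is idle if and only if $\mathfrak{so}(F)\subseteq\mathfrak g(h)$.

VC-dimension has been related to the number of degrees of freedom for transformed semi-algebraic sets [7] and for smoothly parametrized classes [11]. The next lemma is in the same spirit, but it needs only measurability.

**Lemma 5.1** *If $\{h\circ R:R\in SO(n)\}$ has VC-dimension at most $v$, then $\mathfrak g(h)$ has codimension at most $v$ in $\mathfrak{so}(n)$.*

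**Proof:** Let $\lambda_\chi(A)$ be the derivative of $I_\chi(e^{tA})$ at $t=0$. This is linear in $A$ and vanishes on $\mathfrak g(h)$. Conversely, suppose that $\lambda_\chi(A)=0$ for all $\chi$. Since

$$I_\chi(e^{(s+t)A})=I_{\chi\circ e^{-tA}}(e^{sA}),$$

each function $t\mapsto I_\chi(e^{tA})$ has zero derivative everywhere, and so $A\in\mathfrak g(h)$. Thus $\mathfrak g(h)$ is the common kernel of the $\lambda_\chi$.

Let $q$ be its codimension, and choose $\chi_1,\dots,\chi_q$ so that the $\lambda_{\chi_i}$ are linearly independent. The map $A\mapsto(I_{\chi_i}(e^A))_{i\le q}$ has surjective derivative at $0$, so its image contains a cube in $\mathbb R^q$.

Let $\mu$ be the uniform distribution on a ball containing the supports of the $\chi_i$. For some constant $C$,

$$|I_{\chi_i}(R)-I_{\chi_i}(R')|\le C\,\mu(h\circ R\ne h\circ R').$$

Take a grid of spacing $C\epsilon$ in the cube. It yields at least $c\,\epsilon^{-q}$ rotated copies of $h$ that pairwise disagree with probability at least $\epsilon$, where $c>0$ does not depend on $\epsilon$. Letting $\epsilon\to0$ in Haussler's theorem gives $q\le v$. ∎

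### 5.2 Large subalgebras of $\mathfrak{so}(n)$

The structure of large subgroups of $SO(n)$ is a classical subject [14, 18]. The following form is enough for us, and it has a direct proof that avoids classification theory.

**Lemma 5.2** *Let $\mathfrak g$ be a Lie subalgebra of $\mathfrak{so}(n)$ of codimension $q<n(n-2)/8$. Then $\mathfrak g\supseteq\mathfrak{so}(F)$ for a subspace $F$ whose codimension $\kappa$ satisfies $\kappa<n/6$ and $\kappa(n-\kappa)\le q$.*

**Proof:** We use induction on $n$. The hypothesis cannot hold for $n\le2$, and if $q=0$ we take $F=\mathbb R^n$. So let $q>0$.

Give $\mathfrak{so}(n)$ the inner product $\langle A,B\rangle=\frac12\operatorname{tr}(A^{\mathsf T}B)$, with norm $|\cdot|$. The trilinear form $\langle[A,X],Y\rangle$ is antisymmetric in all three arguments. Let $A_1,\dots,A_q$ be an orthonormal basis of $W=\mathfrak g^\perp$, and put

$$S=\sum_iA_i^{\mathsf T}A_i=-\sum_iA_i^2,\qquad\text{so that }\operatorname{tr}S=2q .$$

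*The matrix $S$ commutes with $\mathfrak g$.* For $X\in\mathfrak g$, the map $[X,\cdot\,]$ is skew and preserves $\mathfrak g$, so it preserves $W$. Thus $[X,A_i]=\sum_jc_{ij}A_j$ with $c_{ij}=-c_{ji}$, and

$$[X,S]=-\sum_{i,j}c_{ij}(A_jA_i+A_iA_j)=0 .$$

*The matrix $S$ is not scalar.* Extend the $A_i$ by an orthonormal basis of $\mathfrak g$, and let $X,Y$ range over the resulting basis of $\mathfrak{so}(n)$. The Killing form of $\mathfrak{so}(n)$ is $(n-2)\operatorname{tr}(AB)$, so $\sum_X|[A,X]|^2=2(n-2)|A|^2$ for every $A$. Hence

$$2(n-2)q=\sum_i\sum_{X,Y}\langle[A_i,X],Y\rangle^2 .$$

If $X,Y\in\mathfrak g$, then $\langle[A_i,X],Y\rangle=\langle A_i,[X,Y]\rangle=0$. Every nonzero term therefore has $X\in W$ or $Y\in W$, and by symmetry the sum is at most $2\sum_{i,j}|[A_i,A_j]|^2$.

Since $A_jA_i=(A_iA_j)^{\mathsf T}$, we have $|[A_i,A_j]|^2\le2\|A_iA_j\|_{\mathrm F}^2$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Moreover, $\sum_{i,j}\|A_iA_j\|_{\mathrm F}^2=\operatorname{tr}S^2$. It follows that

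$$2(n-2)q\le4\operatorname{tr}S^2 .$$

If $S$ were scalar, then $\operatorname{tr}S^2=4q^2/n$, and so $q\ge n(n-2)/8$, contrary to hypothesis.

*The induction step.* The symmetric matrix $S$ has at least two eigenspaces, so it has one, $E$, of dimension $a$ with $1\le a\le n/2$. Put $n'=n-a$. Since $\mathfrak g$ commutes with $S$, it lies in $\mathfrak{so}(E)\oplus\mathfrak{so}(E^\perp)$, which has codimension $an'$. Hence $\mathfrak g\cap\mathfrak{so}(E^\perp)$ has codimension $q'\le q-an'$ in $\mathfrak{so}(E^\perp)$. As

$$n(n-2)-n'(n'-2)=a(n+n'-2)\le8an',$$

we have $q'<n'(n'-2)/8$.

By induction, $\mathfrak g\supseteq\mathfrak{so}(F)$ for some $F\subseteq E^\perp$ whose codimension $\kappa'$ in $E^\perp$ satisfies $\kappa'<n'/6$ and $\kappa'(n'-\kappa')\le q'$. With $\kappa=a+\kappa'$, we obtain

$$\kappa(n-\kappa)\le an'+\kappa'(n'-\kappa')\le q .$$

Also $n-\kappa>5n'/6>n/6$. If $\kappa\ge n/6$, then $\kappa(n-\kappa)\ge5n^2/36>q$, a contradiction. So $\kappa<n/6$. ∎

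### 5.3 From one dimension to all higher dimensions

We first record how idle subspaces combine.

**Lemma 5.3** *Let $F$ and $F'$ be idle for a classifier $h$ on $\mathbb R^d$.*

*(i) If $F\cap F'\ne\{0\}$, then $F+F'$ is idle.*

*(ii) If $F$ and $F'$ are distinct, maximal under inclusion among idle subspaces, and of dimension at least $3$, then they are orthogonal.*

**Proof:** (i) Take a unit vector $u\in F\cap F'$. By linearity, $u\wedge v\in\mathfrak g(h)$ for all $v\in F+F'$. For $v,w\perp u$ we have $[u\wedge v,u\wedge w]=-v\wedge w$. Hence $\mathfrak{so}(F+F')\subseteq\mathfrak g(h)$.

(ii) By (i), $F\cap F'=\{0\}$. Let $u,v\in F$ be orthonormal, and put $R=e^{t\,u\wedge v}$. Since $h\circ R=h$ a.e., the subspace $RF'$ is idle. Since $R$ fixes a subspace of codimension $2$ pointwise, $RF'\cap F'\ne\{0\}$. By (i) and maximality, $RF'=F'$. Differentiating in $t$ gives $(u\wedge v)F'\subseteq F'$. The range of $u\wedge v$ lies in $F$, so $(u\wedge v)F'=\{0\}$. Thus $F'$ is orthogonal to $u$ and $v$. ∎

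**Theorem 5.4** *Let $6\le n\le d$, and let $k<n/6$ be a nonnegative integer. Suppose that $h$ is a classifier on $\mathbb R^d$ whose restriction to every $n$-dimensional subspace has index at most $k$. Then $h$ has index at most $k$.*

**Proof:** Assume that $n<d$. Subspaces, and flags $L\subset L'$ of dimensions $j$ and $j+1$, carry their rotation-invariant probability measures. A random flag can be generated by choosing either member first.

We begin with measurability. The map $R\mapsto(h\circ R)|_{\mathbb R^j}$ into Gaussian $L^1$ is measurable. Having an idle subspace of a given dimension is a closed condition in $L^1$, because Grassmannians are compact and rotations act continuously. The same is true of the condition that a function on $\mathbb R^j$ and a function on $\mathbb R^{j+1}$ have a common idle subspace of a given dimension. This justifies the uses of Fubini's theorem below.

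Let $j\ge 1$, and let $L'$ have dimension $j+1$. A null set in $L'$ meets almost every hyperplane $L$ of $L'$ in a null set of $L$. Applying this to the set where $h|_{L'}$ differs from its average (2), we obtain:

$(*)$ *If $F'$ is idle for $h|_{L'}$, then $F'\cap L$ is idle for $h|_L$, for almost every hyperplane $L$ of $L'$.*

Let $k_j$ be the essential supremum of the index of $h|_L$ over $j$-dimensional subspaces $L$. By $(*)$, $k_j\le k_{j+1}$. The $k+2$ numbers $k_{n-k-1}\le\dots\le k_n$ lie in $\{0,\dots,k\}$, so $k_j=k_{j+1}$ for some $j$ with $n-k-1\le j<n$. Call the common value $\kappa$. Since $j\ge\max\{5k,5\}$, we have $j>2\kappa$ and $j-\kappa\ge3$.

Let $\mathcal L$ be the set of $j$-dimensional subspaces $L$ on which $h$ has index exactly $\kappa$. It has positive measure. For $L\in\mathcal L$, the restriction $h|_L$ has a *unique* idle subspace $F_L$ of dimension $j-\kappa$. Indeed, two distinct ones would intersect nontrivially, since $j>2\kappa$, and Lemma 5.3(i) would give a larger one.

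We claim that, for almost every $L\in\mathcal L$, the subspace $F_L$ is idle for $h$ on the whole of $\mathbb R^d$. Since $k_{j+1}=\kappa$, statement $(*)$ shows that for almost every flag $L\subset L'$, some $(j-\kappa)$-dimensional subspace of $L$ is idle for both $h|_L$ and $h|_{L'}$. When $L\in\mathcal L$, this subspace must be $F_L$. So for almost every $L\in\mathcal L$, the subspace $F_L$ is idle for $h|_{L'}$ for almost every $L'\supset L$. Fix such an $L$ and let $R\in SO(F_L)$. Then $h\circ R=h$ a.e. on almost every $L'\supset L$. By polar coordinates in $L^\perp$, $h\circ R=h$ a.e. on $\mathbb R^d$. This proves the claim.

Each such $F_L$ lies in a maximal idle subspace for $h$ of dimension at least $3$. By Lemma 5.3(ii), there are only finitely many of these. One of them, $F$, therefore satisfies $\dim(F\cap L)\ge j-\kappa>0$ for a set of $L$ of positive measure. But $\dim(F\cap L)=\max\{0,\ j-\operatorname{codim}F\}$ for almost every $L$. Hence $\operatorname{codim}F\le\kappa\le k$. ∎

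### 5.4 The main result

**Theorem 5.5** *Let $H$ be an invariant class of classifiers on a real Hilbert space $\mathcal X$. Suppose that*

$$V(n)<n(n-2)/8$$

*for some integer $n$ with $6\le n\le\dim\mathcal X$, and put $k=\lfloor6V(n)/(5n)\rfloor$. Then:*

*(i) On every subspace of finite dimension at least $n$, each $h\in H$ has index at most $k$. In particular, it agrees there almost everywhere with a function of the norm and of $k$ linear functionals.*

*(ii) For every $\gamma\in(0,1]$,*

$$\dim_\gamma(H)\le70\,V(k+1)+\frac{7200\,k^2}{\gamma^2}=O\!\left(V(n)+\frac{(V(n)/n)^2}{\gamma^2}\right).$$

*(iii) If $\mathcal X=\mathbb R^d$, the bound of Theorem 4.2 holds with this $k$ simultaneously for all $h\in H$.*

**Proof:** Note that $k\le3(n-2)/20<n/6$, so $k\le n-2$. Let $h\in H$, and let $L$ have dimension $n$. By Lemma 5.1, $\mathfrak g(h|_L)$ has codimension at most $V(n)$. By Lemma 5.2, $h|_L$ has an idle subspace of codimension $\kappa$ with

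$$\tfrac56n\kappa\le\kappa(n-\kappa)\le V(n).$$

So $\kappa\le k$, and Theorem 5.4 gives (i). Part (iii) follows at once.

For (ii), any finite set shattered with width $\gamma$ lies in a subspace of finite dimension at least $n$. The restriction of $H$ to that subspace is invariant, and restriction does not decrease widths. Apply Theorem 4.1. ∎

By (1), learning such a class with width $\gamma$ takes $O\big((V(k+1)+k^2/\gamma^2+\ln(1/\delta))/\epsilon\big)$ examples, in every dimension. For half-spaces, $V(j)=j+1$, and $n=12$ gives $k=1$. This recovers Vapnik's bound up to a constant factor, using nothing about half-spaces except their invariance and their VC-dimension.

**Corollary 5.6** *For every invariant class on an infinite-dimensional real Hilbert space, at least one of the following holds:*

- *$V(n)\ge n(n-2)/8$ for all $n\ge6$;*
- *$\dim_\gamma(H)=O(1/\gamma^2)$ as $\gamma\to0$.*

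### 5.5 Sharpness

Here $\mathcal X$ is infinite-dimensional, $u_1,u_2,\dots$ are orthonormal, and $\operatorname{sgn}0=1$.

*Invariance is needed.* Consider the classifiers that equal $1$ exactly on a union of some of the disjoint balls $B(u_i,1/2)$. This class has infinite width dimension at $\gamma=1/2$. A $j$-dimensional subspace meets $B(u_i,1/2)$ only if the projection of $u_i$ onto it has squared norm greater than $3/4$, and this happens for at most $4j/3$ values of $i$. So the VC-dimension on every $j$-dimensional subspace is at most $4j/3$.

*The threshold must be quadratic.* The classifiers $\operatorname{sgn}\langle x,Ax\rangle$, with $A$ bounded and symmetric, form an invariant class with $V(j)\le j(j+1)/2$. Take $A=\sum_{i\le m} y_iu_iu_i^{\mathsf T}$ and $x=u_i+z$ with $|z|<1/2$. Then

$$y_i\langle x,Ax\rangle\ge(1-|z|)^2-|z|^2>0 .$$

So this class has infinite width dimension at $\gamma=1/2$. The constant $1/8$ therefore cannot be replaced by any constant greater than $1/2$.

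Finally, both terms in Theorem 5.5(ii) are needed.

**Theorem 5.7** *There are constants $c,C>0$ such that, for every large integer $\ell$, there are invariant classes $H_1$ and $H_2$ with the following properties.*

*(i) $H_1$ has $V(j)\le C(2^\ell+j\ell\ln\ell)$ for all $j$, and $\dim_{1/3}(H_1)\ge2^\ell$.*

*(ii) $H_2$ has $V(j)\le Cj\ell\ln\ell$ for all $j$, and $\dim_\gamma(H_2)\ge c\,\ell^2/\gamma^2$ for all $\gamma\le c/\sqrt{\ln\ell}$.*

**Proof:** Let $r=16\ell$. Choose distinct $v_1,\dots,v_r\in\mathbb F_2^\ell$ so that any two of the unit vectors

$$e(a)=r^{-1/2}\big((-1)^{a\cdot v_1},\dots,(-1)^{a\cdot v_r}\big),\qquad a\in\mathbb F_2^\ell,$$

differ in at least $r/4$ coordinates. Such a choice exists, because a random one fails with probability at most $r^22^{-\ell}+2^\ell e^{-r/8}<1$.

For $z\in\mathbb R^r$, let $D(z)$ be the $a$ for which the signs of $e(a)$ are nearest to those of $z$ in Hamming distance, with ties broken in a fixed order. If $|z-\rho\,e(a)|<\rho/3$, then fewer than $r/9$ signs differ. Hence

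$$D=a\ \text{ on }B(\rho\,e(a),\rho/3)\qquad(\rho>0).\tag{4}$$

(i) Let $H_1$ consist of the maps $x\mapsto\sigma(D(Ax))$, where $A:\mathcal X\to\mathbb R^r$ is bounded and linear and $\sigma:\mathbb F_2^\ell\to\{-1,1\}$ is arbitrary. On $m\ge j$ points of a $j$-dimensional subspace, Sauer's lemma for each of the $r$ signs shows that there are at most $2^{2^\ell}(em/j)^{rj}$ labellings. This gives the bound on $V(j)$. Identify $\mathbb R^r$ with a subspace of $\mathcal X$, and let $A$ be the orthogonal projection onto it. By (4), the points $e(a)$ are shattered with width $1/3$.

(ii) Define

$$g(z_1,z_2,z_3)=(-1)^{(D(z_1)+D(z_2))\cdot D(z_3)},$$

and let $H_2$ consist of the maps $g\circ A$ with $A:\mathcal X\to\mathbb R^{3r}$ bounded and linear. There are at most $(em/j)^{3rj}$ labellings of $m\ge j$ points in dimension $j$, which gives the bound on $V(j)$.

Put $T=\lfloor r/(18\gamma)^2\rfloor$. If $c$ is small enough, then $T\ge r\ln r$. Identify $\mathbb R^r$ with a subspace orthogonal to $u_1,\dots,u_T$, and let $b_1,\dots,b_\ell$ be the standard basis of $\mathbb F_2^\ell$. We shatter the $T\ell$ points

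$$x_{t,i}=\tfrac12\big(u_t+e(b_i)\big).$$

Write a given labelling as $y_{t,i}=(-1)^{\mu_t\cdot b_i}$, with $\mu_t\in\mathbb F_2^\ell$. Choose $a_1,\dots,a_T\in\mathbb F_2^\ell$ independently and uniformly. Let $M_1$ and $M_2$ be the $r\times T$ matrices with columns $e(a_t)$ and $e(a_t+\mu_t)$ respectively. Since the $v_i$ are distinct, each column has second-moment matrix $I/r$.

We use the matrix Chernoff bound [23]. For independent positive semidefinite $r\times r$ matrices of norm at most $1$ whose sum has mean $\lambda I$, the sum has norm at least $4\lambda$ with probability at most $r(e/4)^{4\lambda}$. With $\lambda=T/r\ge\ln r$, this probability is less than $1/2$. So we can fix the $a_t$ such that $\|M_1\|^2$ and $\|M_2\|^2$ are both at most $4T/r$.

Put $\rho=\frac13\sqrt{r/T}$. Define

$$Au_t=\big(\rho\,e(a_t),\ \rho\,e(a_t+\mu_t),\ 0\big),\qquad Az=(0,0,z)\quad(z\in\mathbb R^r),$$

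and let $A$ vanish on the orthogonal complement of these vectors. Then $\|A\|\le1$. By (4), throughout $B(x_{t,i},\rho/6)$ the three values of $D$ are $a_t$, $a_t+\mu_t$ and $b_i$. So $g\circ A=y_{t,i}$ on this ball. Since $\rho/6\ge\gamma$, we conclude that $\dim_\gamma(H_2)\ge T\ell\ge c\,\ell^2/\gamma^2$. ∎

For $H_1$, Theorem 5.5 with $n=2^\ell$ gives $k=O(\ell\ln\ell)$. Its first term is then $O(2^\ell)$, which is tight up to a constant factor at $\gamma=1/3$. For $H_2$, any sufficiently large $n$ gives the upper bound $O(\ell^2\ln^2\ell/\gamma^2)$, which is tight up to a factor $O(\ln^2\ell)$.

## 6 Using the perceptron algorithm to learn an invariant class

The learner behind (1) need not be efficient. However, Theorem 5.5 also turns large width into a large margin for a kernel that depends on $H$ only through $k$. Polynomial kernels were used in a similar way for intersections of half-spaces in [16].

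**Theorem 6.1** *For each integer $k\ge0$ and each $\gamma\in(0,1]$, there are integers $p$ and $\Lambda$ with the following property. Let $H$ satisfy the hypotheses of Theorem 5.5 with this value of $k$. Take any finite sequence of examples from $\mathbb B\times\{-1,1\}$ on which some $h\in H$ has sample width at least $\gamma$. Then the perceptron algorithm with kernel*

$$\big(1+\langle x,x'\rangle+|x||x'|\big)^p$$

*makes at most $\Lambda$ mistakes on the sequence.*

**Proof:** Restrict $h$ to a subspace of finite dimension at least $n$ that contains the examples, and take a frame $U$ there. If $x$ and $x'$ are examples with opposite labels, the corresponding open sets in Lemma 3.2 must be disjoint. The range of $\varphi_U$ is convex, so $|\varphi_U(x)-\varphi_U(x')|\ge2\gamma$.

Let $S_+$ be the image under $\varphi_U$ of the positive examples, and put

$$g(w)=\max\{-\gamma,\ \gamma-\operatorname{dist}(w,S_+)\}.$$

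This function is 1-Lipschitz, is bounded by $\gamma$ in absolute value, and satisfies $g(\varphi_U(x_i))=\gamma y_i$.

We have $\varphi_U(x)=\theta(Ux,|x|)$, where $\theta(a,t)=\big(a,\sqrt{\max\{0,t^2-|a|^2\}}\big)$ is continuous on $[-1,1]^{k+1}$. As $g$ ranges over all 1-Lipschitz functions bounded by $\gamma$, the functions $g\circ\theta$ form a bounded equicontinuous family. By the Arzelà–Ascoli and Weierstrass theorems, there is a finite set of polynomials, depending only on $k$ and $\gamma$, that approximates every member of this family to within $\gamma/2$. Let $p\ge1$ bound their degrees, and let $b$ bound the sums of the absolute values of their coefficients.

The kernel corresponds to the feature map $\Phi(x)=(1,x,|x|)^{\otimes p}$, which has norm at most $3^{p/2}$ on $\mathbb B$. Each monomial of degree at most $p$ in $(Ux,|x|)$ is the inner product of $\Phi(x)$ with a tensor product of unit vectors. So some vector $\omega$ with $|\omega|\le b$ has $y_i\langle\omega,\Phi(x_i)\rangle\ge\gamma/2$ for all $i$. Novikoff's theorem [19] bounds the number of mistakes by $4\cdot3^pb^2/\gamma^2$. ∎

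For fixed $k$ and $\gamma$, this algorithm uses $O(d)$ real operations per example in $\mathbb R^d$, and it needs no description of $H$. We make no claim that $\Lambda$ is polynomial in $k$ and $1/\gamma$.

## 7 Conclusions

We have shown that the dimension-free benefit of a margin extends to every orthogonally invariant class of Borel classifiers whose VC-dimension falls below $n(n-2)/8$ in a single dimension $n\ge6$. Up to null sets, such classifiers depend only on the norm and a bounded number of linear functionals. They can therefore be learned with width $\gamma$ from a sample whose size depends on $\gamma$ as it does for hyperplanes. Quadrics show that a quadratic threshold is needed.

The best constant in the threshold lies between $1/8$ and $1/2$, and a logarithmic gap remains in the coefficient of $1/\gamma^2$. Our argument also relies on a continuous symmetry group. It would be interesting to know what takes its place for finite metric spaces with large isometry groups.
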